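# Hardness of Mean Payoff Games Composed along Two Wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Eberhart, Asada and Hasuo solve mean payoff games (MPGs) compositionally, as string diagrams in which a repeated component is solved only once. Their experiments indicate that the method is fast when repetition is high and arities are small. We show that these two conditions do not suffice in the worst case. Their *mining* diagram stacks $N$ copies of one open game, joined by one wire in each direction. With $N$ and the weights in binary, and an arbitrary weight on the position at the top, deciding its winner is PSPACE-complete, even if every cycle passes through that position.

The main tool is an exact realization theorem. On a bounded interval, every nondecreasing 1-Lipschitz integer function given by a Boolean circuit is the value function of a polynomial-size acyclic open MPG with two exits. We deduce that stacks of such games have polynomial-size summaries with polynomial-time queries if and only if PSPACE $\subseteq$ P/poly. We also prove PSPACE-completeness for three wires and six fixed components, and an unconditional doubly exponential lower bound on the size of the meager semantics used by their solver.

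**Keywords:** compositionality, mean payoff game, string diagram, lower bound, min-max-plus circuit

## 1 Introduction

This paper studies the limits of the compositional approach to *mean payoff games (MPGs)* due to Watanabe, Eberhart, Asada and Hasuo [15]. In that approach, games with open ends are assembled by sequential composition $;$ and sum $\oplus$, and a compact closed functor maps each of them to a summary of its strategies. The input may name a subterm and use it several times. We call such an input a *shared diagram*. The solver CompMPG evaluates each named subterm once, so it can treat games much larger than their descriptions.

The experiments in [15] single out two factors that govern the running time, namely the *degree of repetition* and the *arity*. One may therefore hope that a better semantic domain would give a polynomial algorithm for bounded arity, at least when the components are easy to solve. For parity games with boundedly many priorities, such an algorithm exists [7].

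We show that there is none for MPGs unless P = PSPACE. The hard instances have the shape of the *mining* benchmark of [15], shown in Fig. 1. A single floor $\mathcal A$ is repeated $N$ times, and neighbouring floors share one wire in each direction.

```
 ──→ (c) ──→ ┌───┐ ──→ ┌───┐ ──→     ──→ ┌───┐ ──┐
      ↑      │ A │     │ A │     ...     │ A │   │
      └───── └───┘ ←── └───┘ ←──     ←── └───┘ ←─┘
```

*Figure 1. The mining diagram, drawn sideways. The surface position has weight $c$.*

This diagram leaves little room for computation. Everything below a given floor is summarized by one number. An acyclic floor of the kind we use acts on that number by a nondecreasing 1-Lipschitz map, which can neither reorder points nor move them apart. Moreover, the floor has only minimum, maximum and addition of constants at its disposal. It cannot negate a value or add two values.

Our proof has two steps. We first show that the last restriction costs only a polynomial: floors realize every nondecreasing 1-Lipschitz integer map that has small Boolean circuits. We then show that iterating one such map is PSPACE-hard.

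The paper makes four contributions.

1. An exact realization theorem for acyclic open MPGs with two exits (Thm. 12).
2. PSPACE-completeness of the mining diagram, with the depth, the floor weights and the surface weight in binary (Thm. 15). The surface weight is needed: when it is $0$, as in [15], one floor already determines the winner (Prop. 4).
3. Two lower bounds on semantic domains. Stacks of our acyclic floors have short, efficiently queryable summaries exactly when PSPACE $\subseteq$ P/poly (Thm. 17). The meager semantics of [15] has $2^N$ elements on a stack of $N$ floors with nine positions each (Thm. 18).
4. PSPACE-completeness for shared diagrams on three wires over six fixed components with weights in $\{-1,0,1\}$ (Thm. 19).

**Related Work.** Alternating reachability and parity games are PSPACE-complete on hierarchically defined graphs [10, 7]. Those results use interfaces of unbounded size. Indeed, the Pareto fronts of an open parity game have size bounded in terms of its open ends and priorities [14]. Iterating a $(\max,+)$ program is EXPTIME-complete [1], but that reduction uses unboundedly many variables and adds them to each other. We know of no earlier lower bound for shared diagrams of MPGs of bounded arity.

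A recent preprint solves explicit MPGs in quasipolynomial time [11]. Progress of this kind does not affect our bounds, since our PSPACE-hard instances can be solved by one pass of backward induction once they are unfolded.

The closest work in technique is Kawamura's proof that Lipschitz differential equations are PSPACE-complete [9]. It stores the levels of a quantified formula at separated scales of one number, and erases intermediate results by running their computation with the opposite sign. Lem. 13 is a discrete form of that idea, arranged like the programs of Barrington [2] and of Ben-Or and Cleve [4]. Kawamura's dynamics depend on time and are described by an arbitrary polynomial-time algorithm. We need a single time-independent map that is computed by a game.

Our realization theorem uses sawtooth functions obtained by folding, as in the theory of deep networks [12, 16], the classical Faber–Schauder expansion, and amplification of a small bias in the spirit of [13]. Boolean computation has also been simulated by $(\max,+,-)$ circuits [17], which have the addition and subtraction that games lack. In Thm. 19, the use of a compressed word to sweep over exponentially many assignments follows [3].

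**Organization.** In §2 we reduce the mining diagram to the iteration of a function. In §3 we prove the realization theorem, and in §4 the main theorem. In §5 we draw consequences for compositional solvers. Two proofs are deferred to the appendices.

**Notations.** All weights are integers written in binary, and size means bit length. We write $g^N$ for the $N$-th iterate of $g$, and $\mathcal A^N$ for the $N$-fold sequential composite of $\mathcal A$. The median of three numbers is denoted by $\operatorname{med}$. Intervals $[a,b]$ are real intervals.

## 2 Open Mean Payoff Games and the Mining Diagram

We recall open games in §2.1, compute the semantics of the mining diagram in §2.2, and introduce the floors used for hardness in §2.3.

### 2.1 Open Mean Payoff Games

**Definition 1 (open MPG (oMPG) [15]).** An *oMPG* is a finite directed graph whose vertices are *entrances*, *positions* and *exits*. An entrance has no predecessor and exactly one successor. An exit has no successor and at most one predecessor. Each position has a weight and belongs to one of the players $\exists$ and $\forall$.

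As in [15], strategies are memoryless. A pair of strategies determines a play from each entrance. Its *denotation* is

- $\star_\exists$, if it gets stuck at a position of $\forall$ or ends in a cycle of nonnegative weight;
- $\star_\forall$, if it gets stuck at a position of $\exists$ or ends in a cycle of negative weight;
- $(r,o)$, if it reaches the exit $o$ with total weight $r$.

A play that visits no position gets $r=0$. Such plays are recorded separately in [15], but this does not affect winners, and none occurs in Thm. 18. An entrance is *winning* if some strategy of $\exists$ yields $\star_\exists$ against all strategies of $\forall$.

Each open end lies on the left or on the right. The composite $\mathcal A;\mathcal B$ glues the right ends of $\mathcal A$ to the left ends of $\mathcal B$, and $\mathcal A\oplus\mathcal B$ is the disjoint union. A *shared diagram* is a list of definitions, each of which is an explicit oMPG or the composite or sum of two earlier ones. By repeated squaring, $\mathcal A^N$ needs $O(\log N)$ definitions.

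### 2.2 The Mining Diagram

**Definition 2 (floor, cave, mine).** A *floor* is an oMPG with an entrance *top* and an exit *up* on the left, and an exit *down* and an entrance *bottom* on the right. In the notation of [15], it has type $(1,1)\to(1,1)$.

A *cave* $\mathcal B$ has one entrance and one exit, both on the left. The *payoff* of a play in it is $+\infty$, $-\infty$ or $r$ when its denotation is $\star_\exists$, $\star_\forall$ or $(r,o)$, respectively. The *value* $\operatorname{val}(\mathcal B)$ is the maximum over strategies of $\exists$ of the minimum payoff over strategies of $\forall$.

Let $\mathcal E$ be the cave consisting of a bare wire, and let $\mathcal S_c$ be the single position of weight $c$ wired as in Fig. 1. We put
$$\operatorname{Mine}(\mathcal A,N,c):=\mathcal S_c\,;\mathcal A^N;\mathcal E .$$

**Lemma 3 (transfer function).** *Every floor $\mathcal A$ has a nondecreasing function $g_{\mathcal A}$ on $\mathbb R\cup\{\pm\infty\}$ such that $\operatorname{val}(\mathcal A;\mathcal B)=g_{\mathcal A}(\operatorname{val}\mathcal B)$ for all caves $\mathcal B$. Player $\exists$ wins $\mathcal S_c;\mathcal B$ if and only if $c+\operatorname{val}(\mathcal B)\ge0$. In particular,*
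$$\exists\text{ wins }\operatorname{Mine}(\mathcal A,N,c)\iff c+g_{\mathcal A}^N(0)\ge 0. \tag{1}$$

*Proof.* Fix strategies $\sigma,\tau$ in $\mathcal A$. The payoff in $\mathcal A;\mathcal B$ is then a function $H_{\sigma\tau}(t)$ of the payoff $t$ in $\mathcal B$. If the play from *top* does not reach *down*, this function is constant. Suppose that it reaches *down* with weight $r$. Then $H_{\sigma\tau}(\pm\infty)=\pm\infty$, and for finite $t$ we follow the play from *bottom*.

- If it reaches *up* with weight $r'$, then $H_{\sigma\tau}(t)=r+t+r'$.
- If it is decided inside $\mathcal A$, then $H_{\sigma\tau}(t)$ is an infinite constant.
- If it reaches *down* with weight $r'$, then $H_{\sigma\tau}(t)$ is $+\infty$ for $t+r'\ge0$ and $-\infty$ otherwise.

In each case $H_{\sigma\tau}$ is nondecreasing. Nondecreasing maps commute with finite minima and maxima, so $g_{\mathcal A}:=\max_\sigma\min_\tau H_{\sigma\tau}$ has the required property.

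In $\mathcal S_c;\mathcal B$, a play of $\mathcal B$ with finite payoff $t$ becomes a cycle of weight $c+t$, and other plays keep their winner. Finally, $\operatorname{val}(\mathcal E)=0$. ∎

The benchmark described in [15] has $c=0$. This case is degenerate.

**Proposition 4 (surface weight zero).** *For every floor $\mathcal A$, the winner at the entrance of $\operatorname{Mine}(\mathcal A,N,0)$ is the same for all $N\ge1$.*

*Proof.* If $g_{\mathcal A}(0)\ge0$, the sequence $g_{\mathcal A}^N(0)$ is nondecreasing. If $g_{\mathcal A}(0)<0$, it is nonincreasing. Apply (1). ∎

### 2.3 Game Circuits and Staircases

**Definition 5 (game circuit, plain floor).** A *game circuit* $C$ has inputs $x,y$, binary gates $\min$ and $\max$, and unary gates $z\mapsto z+c$ with $c\in\mathbb Z$. We write $\|C\|$ for the sum of the absolute values of its constants.

The *plain floor* of $C$ has one position for each input and each gate, with edges from each gate to its arguments. The $\min$ gates belong to $\forall$, and the other positions to $\exists$. A gate $z\mapsto z+c$ has weight $c$, and the other positions have weight $0$. The remaining edges lead from *top* to the output gate, from $x$ to *down*, from *bottom* to $y$, and from $y$ to *up*.

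A plain floor is thus an acyclic game with two exits, together with a return wire. A stack of plain floors is acyclic.

We abbreviate $C(t,0)$ to $C(t)$. By backward induction, the plain floor of $C$ has transfer function $C(t)$ on $\mathbb R$. By induction on gates,
$$C(x,y)=y+C(x-y),\qquad |C(x,y)-C(x',y')|\le\max(|x-x'|,|y-y'|). \tag{2}$$
The inequality means that approximation errors add up only along the depth of a composite circuit.

**Definition 6 (staircase).** A *staircase* is a continuous function, defined on $\mathbb R$ or on an interval with integer endpoints, that maps integers to integers and has slope $0$ or $1$ between any two consecutive integers.

**Lemma 7.** *For every game circuit, $C(t)$ is a staircase. It is affine on each of the half-lines $t\ge2\|C\|$ and $t\le-2\|C\|$.*

*Proof.* Fix one of these half-lines, or an interval between consecutive integers. By induction, each gate equals $b$ or $t+b$ there, where $b$ is the sum of the constants on a path to an input. Indeed, two functions of this form can cross only at an integer of absolute value at most $2\|C\|$. ∎

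## 3 Realization of Staircases by Open Games

Here we prove an efficient converse of Lem. 7. We first simulate Boolean circuits by perturbing the function $t/2$ (§3.1). This lets us mix a small multiple of any given staircase into $t/2$, and we amplify that multiple (§3.2). Finally, we remove the remaining error (§3.3).

In Lems. 9–11, to *construct* means to compute in time polynomial in $n$ and in the size of the given Boolean circuit.

### 3.1 Folding and Boolean Selection

For $k\ge1$ put
$$\Lambda_k(t):=\operatorname{dist}(t,2^k\mathbb Z),\qquad U_k(t):=\frac{t+\Lambda_k(t)}2,\qquad L_k(t):=\frac{t-\Lambda_k(t)}2 .$$

**Lemma 8 (folding).** *On $[0,2^{n+1}]$, the functions $U_k$ and $L_k$ for $1\le k\le n+2$ are computed by a game circuit with $O(n)$ gates. There is also a game circuit $\operatorname{avg}$ with $O(n)$ gates such that $|\operatorname{avg}(x,y)-\frac{x+y}2|\le\frac12$ whenever $|x-y|\le2^{n+1}$.*

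*Proof.* On this interval, $U_{n+2}=t$ and $L_{n+2}=0$. From $\Lambda_k=\min(\Lambda_{k+1},2^k-\Lambda_{k+1})$ we obtain
$$U_k=\min(U_{k+1},\,L_{k+1}+2^{k-1}),\qquad L_k=\max(L_{k+1},\,U_{k+1}-2^{k-1}).$$
For $\operatorname{avg}$, feed $\max(x,y)$ and $\min(x,y)$ to the circuit for $U_1$. The bound follows from (2) and $0\le\Lambda_1\le1$. ∎

Let $1\le k\le n$, and divide $[0,2^n]$ into the *cells* $[j2^k,(j+1)2^k]$. For a Boolean function $b$ of the binary digits of $j$, define
$$E_{k,b}(t):=L_k(t)+b(j)\Lambda_k(t)\qquad\text{on the $j$-th cell}.$$
This is well defined because $\Lambda_k$ vanishes at the endpoints of cells. The function equals $U_k$ where $b$ is true and $L_k$ where $b$ is false.

**Lemma 9 (selection).** *From a Boolean circuit for $b$, one can construct a game circuit that computes $E_{k,b}$ on $[0,2^n]$.*

*Proof.* Push all negations to the inputs, which at most doubles the circuit. The constants are represented by $L_k$ and $U_k$, and
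$$E_{k,b\wedge b'}=\min(E_{k,b},E_{k,b'}),\qquad E_{k,b\vee b'}=\max(E_{k,b},E_{k,b'}).$$
It remains to represent the literals.

A digit of $j$ has the form $\beta=\lfloor t/2^l\rfloor\bmod2$ with $k\le l<n$. Put $t'=t+3\cdot2^{l-1}$, which lies in $[0,2^{n+1}]$. Inspecting the four quarters of the period $2^{l+1}$ gives
$$\Lambda_{l+1}(t')=2^{l-1}+(2\beta-1)\Lambda_l(t).$$
Therefore
$$U_{l+1}(t')-2^l=\frac{t+(2\beta-1)\Lambda_l(t)}2,\qquad L_{l+1}(t')-2^{l-1}=\frac{t-(2\beta-1)\Lambda_l(t)}2 .$$
Since $\Lambda_l\ge\Lambda_k$, clipping these two functions to $[L_k(t),U_k(t)]$ yields $E_{k,\beta}$ and $E_{k,\neg\beta}$. ∎

### 3.2 Weak Realization and Amplification

In this subsection, $n\ge2$ is a power of two.

**Lemma 10 (weak realization).** *Let $f:[0,2^n]\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $f(0)=0$ and $f(2^n)=2^{n-1}$. From a Boolean circuit that computes $\lfloor f\rfloor$ at integers, one can construct a game circuit $V$ such that*
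$$\Bigl|V(t)-\Bigl(1-\frac1n\Bigr)\frac t2-\frac{f(t)}n\Bigr|\le2n\qquad\text{for all }t\in[0,2^n].$$

*Proof.* For $0\le k\le n$, let $F_k$ interpolate $\lfloor f\rfloor$ linearly between the multiples of $2^k$. Then $F_0$ is a staircase, $|F_0-f|\le2$, and $F_n(t)=t/2$. Put
$$G_k:=t/2+F_{k-1}-F_k\qquad(1\le k\le n).$$

Consider the $j$-th cell of length $2^k$, and let $s,s'$ be the slopes of $F_{k-1}$ on its two halves. They are multiples of $2^{-(k-1)}$ in $[0,1]$. On this cell $F_{k-1}-F_k=\frac{s-s'}2\Lambda_k$. Hence $G_k=L_k+\theta\Lambda_k$, where $\theta=\frac{1+s-s'}2$ is a multiple of $2^{-k}$ in $[0,1]$. Write
$$\theta=2^{-k}b_0+\sum_{i=1}^k2^{-i}b_i$$
with bits $b_i$, taking $b_0=1$ only if $\theta=1$. As functions of $j$, these bits have Boolean circuits that we can construct. Now
$$G_k=2^{-k}E_{k,b_0}+\sum_{i=1}^k2^{-i}E_{k,b_i},$$
so $G_k$ arises from functions supplied by Lem. 9 through $k$ nested binary averages. A further $\log_2n$ layers of averages give
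$$\frac1n\sum_{k=1}^nG_k=\Bigl(1-\frac1n\Bigr)\frac t2+\frac{F_0}n .$$

Replace each average by $\operatorname{avg}$. The exact arguments all lie in $[0,2^n]$, and there are at most $2n$ layers. By Lem. 8 and (2), the error is at most $n$. Replacing $F_0$ by $f$ adds at most $2/n$. ∎

**Lemma 11 (amplification).** *Let $g$ be a staircase on $[0,M]$ with $g(0)=0$ and $M\le2^{n-1}$. From a Boolean circuit that computes $g$ at integers, one can construct a game circuit $H$ with $|H-g|\le5n^4$ on $[0,M]$.*

*Proof.* Put $\bar g(t)=t-g(t)$, $p=\frac12+\frac1{2n}$ and $q=1-p$. For $0\le j\le i+1$ define
$$h_{i,j}:=\Pr[\operatorname{Bin}(i,p)\ge j]\cdot g+\Pr[\operatorname{Bin}(i,q)\ge j]\cdot\bar g .$$
The functions $h_{i,0}=t$ and $h_{i,i+1}=0$ are the two inputs of the circuit. We compute the others row by row.

Let $1\le j\le i+1$, and put $\alpha=\Pr[\operatorname{Bin}(i,p)=j-1]$ and $\beta=\Pr[\operatorname{Bin}(i,q)=j-1]$. Both numbers lie in $(0,1]$, and
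$$d:=h_{i,j-1}-h_{i,j}=\alpha g+\beta\bar g,\qquad h_{i+1,j}=h_{i,j}+p\alpha g+q\beta\bar g. \tag{3}$$
Between consecutive integers, exactly one of $g$ and $\bar g$ increases. So $d$ is an increasing bijection from $[0,M]$ onto an interval $[0,D]$ with $D\le M$.

Define $f$ on $[0,D]$ by $f(d(t))=\alpha g(t)$. Its slopes are $0$ and $1$. Extend it to $[0,2^n]$ by
$$f(z)=\min(f(D)+z-D,\;2^{n-1})\qquad(z\ge D).$$
Since $D\le2^{n-1}$, the function $f$ satisfies the hypotheses of Lem. 10. We can evaluate it at an integer by binary search for the relevant linear piece of $d$, using the circuit for $g$. The rationals $\alpha,\beta$ have $O((i+1)\log n)$ bits. For $i$ polynomial in $n$, we can therefore construct a Boolean circuit for $\lfloor f\rfloor$.

Let $V$ be the game circuit given by Lem. 10. We have
$$\Bigl(1-\frac1n\Bigr)\frac d2+\frac{f(d)}n=p\alpha g+q\beta\bar g .$$
By (2) and (3), $V(h_{i,j-1},h_{i,j})$ is within $2n$ of $h_{i+1,j}$. By (2) again, $O(i^2)$ such circuits compute row $i$ with error at most $2ni$.

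Take $i=2n^3$ and $j=n^3$. Hoeffding's inequality [8] bounds the probability that a binomial variable with $i$ trials deviates from its mean by at least $\delta i$ in a given direction by $e^{-2\delta^2i}$. With $\delta=1/(2n)$, the two coefficients of $h_{i,j}$ are within $e^{-n}$ of $1$ and $0$. Thus $|h_{i,j}-g|\le e^{-n}M\le1$, and the total error is at most $4n^4+1$. ∎

### 3.3 Exact Realization

The error in Lem. 11 is only polylogarithmic in the length of the interval. We can therefore remove it by rounding, at polynomial cost.

**Theorem 12 (realization).** *Let $g$ be a staircase on a bounded interval. Given the endpoints in binary and a Boolean circuit that computes $g$ at integers, one can compute in polynomial time a plain floor whose transfer function equals $g$ on that interval.*

*Proof.* After translating the argument and the value, assume that the interval is $[0,M]$ with $M\ge1$, and that $g(0)=0$. Let $n\ge2$ be the least power of two with $11n^4M\le2^{n-1}$, and put $Q=11n^4$. Then $n=O(1+\log M)$.

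Apply Lem. 11 to the staircase $Q\,g(t/Q)$ on $[0,QM]$, and add $5n^4$ to the output. The resulting circuit $H$ satisfies
$$Q\,g(t)\le H(Qt)<Q\,g(t)+Q .$$
So $g(t)=\lfloor H(Qt)/Q\rfloor$ at all integers $t\in[0,M]$.

For each input or gate $z$ of $H$ and each integer $0\le r<Q$, consider the function
$$z_r(t):=\bigl\lfloor(z(Qt)+r)/Q\bigr\rfloor\qquad(t\in\mathbb Z).$$
These functions form a game circuit with $Q$ times as many gates:

- For the inputs, $x_r=t$ and $y_r=0$.
- If $z=\min(z',z'')$, then $z_r=\min(z'_r,z''_r)$, and likewise for $\max$.
- If $z=z'+c$ and $c+r=Qc'+r'$ with $0\le r'<Q$, then $z_r=z'_{r'}+c'$.

The output gate with $r=0$ agrees with $g$ at the integers of $[0,M]$. By Lem. 7, it agrees with $g$ on the whole interval. ∎

## 4 PSPACE-Completeness of the Mining Diagram

We evaluate a quantified formula by a long sequence of staircases (§4.1), and then merge the sequence into one staircase (§4.2).

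### 4.1 Evaluating Formulas by Monotone Maps

We represent true by $+1$ and false by $-1$. Fix a depth $h$ and put $B=4^{h+1}$. For integers $a,D$ with $|a|\le B$ and $D\ge1$, the *pull*
$$P_{a,D}(u):=\operatorname{med}(u-D,\,a,\,u+D)$$
moves $u$ towards $a$ by $D$, stopping at $a$ if it gets there. It is a staircase, and it maps $[-B,B]$ into itself. Words of maps are applied from left to right.

For $v\in\{\pm1\}$, we say that a map *adds $v$ at level $k$* if it sends every integer $u$ with $|u|\le3\cdot4^k$ to $u+v4^k$.

**Lemma 13 (adding a truth value).**

1. *For $0\le k\le h$, the pull $P_{vB,4^k}$ adds $v$ at level $k$.*
2. *Let $0\le k<h$. Suppose that $w_i^\varepsilon$ adds $\varepsilon v_i$ at level $k+1$, for $i\in\{0,1\}$ and $\varepsilon\in\{\pm1\}$. Then*
$$w_0^{\varepsilon}\;w_1^{\varepsilon}\;P_{\varepsilon4^{k+1},\,4^k}\;w_1^{-\varepsilon}\;w_0^{-\varepsilon}$$
*adds $\varepsilon\cdot\operatorname{NAND}(v_0,v_1)$ at level $k$.*

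*Proof.* The first claim holds because $|u|+4^k\le B$.

For the second, reflection in $0$ lets us assume $\varepsilon=1$. Put $D=4^k$. The first two words send $u$ to $z=u+4D(v_0+v_1)$. If $v_0=v_1=1$, then $z\ge5D$, and the pull subtracts $D$. Otherwise $z\le3D$, and the pull adds $D$. The last two words subtract $4D(v_0+v_1)$ again. Each of the four words receives an argument of absolute value at most $3D+8D+D=3\cdot4^{k+1}$, as required. ∎

### 4.2 One Floor for the Whole Computation

**Proposition 14.** *Let $\mathcal L\in$ PSPACE. In polynomial time, one can compute from $1^n$ a plain floor $\mathcal A_n$ and a number $N_n$, and from $\xi\in\{0,1\}^n$ integers $a_\xi,c_\xi$, such that*
$$\xi\in\mathcal L\iff c_\xi+g_{\mathcal A_n}^{N_n}(a_\xi)\ge0 .$$

*Proof.* PSPACE equals alternating polynomial time [6]. So there are an even-valued polynomial $h=h(n)$ and a polynomial-time predicate $\psi$ such that
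$$\xi\in\mathcal L\iff\exists\alpha_1\forall\alpha_2\cdots\exists\alpha_{h-1}\forall\alpha_h\ \psi(\xi,\alpha),$$
where the $\alpha_i$ are bits. Two layers of NAND compute an OR of ANDs. Hence the right-hand side is the value of the full binary NAND tree of depth $h$ with leaves $\psi(\xi,\alpha)$.

Apply Lem. 13 to this tree, using level $k$ at depth $k$. We obtain a word $w_\xi$ of $N=(4^{h+1}-1)/3$ pulls. It sends $0$ to $1$ if $\xi\in\mathcal L$, and to $-1$ otherwise. Its $i$-th letter can be computed in polynomial time by descending the recursion.

Read $\xi$ as a binary number, and concatenate all the words $w_\xi$ in this order. This gives pulls $\varphi_0,\dots,\varphi_{K-1}$, where $K=2^nN$.

We give each pull its own window on the line. The distances between windows must decrease, so that the resulting map is 1-Lipschitz. Put
$$\Delta_i=4B(K-i),\qquad p_0=0,\qquad p_{i+1}=p_i+\Delta_i,$$
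and define
$$g(p_i+u):=p_{i+1}+\varphi_i(u)\qquad(0\le i<K,\ |u|\le B).$$

For $i+1<K$, the gap between windows $i$ and $i+1$ has length $\Delta_i-2B=\Delta_{i+1}+2B$. Across this gap, $g$ has to rise by
$$\Delta_{i+1}+\varphi_{i+1}(-B)-\varphi_i(B)\ \in\ [\Delta_{i+1}-2B,\ \Delta_{i+1}+2B].$$
This is a nonnegative integer no larger than the length of the gap. Let $g$ rise with slope $1$ by this amount and then stay constant until the next window.

Now $g$ is a staircase on $[-B,\,p_{K-1}+B]$. It can be evaluated in polynomial time, because $p_i=4B\bigl(iK-\binom i2\bigr)$ and the relevant $i$ can be found by binary search. Thm. 12 turns it into a plain floor $\mathcal A_n$. By construction,
$$g^N(p_{\xi N})=p_{(\xi+1)N}+w_\xi(0),$$
and all $N$ arguments of $g$ lie in windows. Take $N_n=N$, $a_\xi=p_{\xi N}$ and $c_\xi=-p_{(\xi+1)N}$. ∎

We can now prove the main result.

**Theorem 15 (mining is PSPACE-complete).** *Given a floor $\mathcal A$ with binary weights, and integers $N\ge1$ and $c$ in binary, it is PSPACE-complete to decide whether $\exists$ wins $\operatorname{Mine}(\mathcal A,N,c)$. Hardness holds under polynomial-time many-one reductions, and already for plain floors.*

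*Proof.* For membership, use (1) and iterate $g_{\mathcal A}$. Each step enumerates the strategy pairs of $\mathcal A$, as in Lem. 3. A finite iterate is the weight of a simple path in the stack, so it has polynomially many bits.

For hardness, let $C$ be the circuit of the floor $\mathcal A_n$ in Prop. 14, and let $\mathcal A'$ be the plain floor of $C(x+a_\xi,y)-a_\xi$. Then $g_{\mathcal A'}^{N_n}(0)=g_{\mathcal A_n}^{N_n}(a_\xi)-a_\xi$. By (1), $\xi\in\mathcal L$ if and only if $\exists$ wins $\operatorname{Mine}(\mathcal A',N_n,c_\xi+a_\xi)$. ∎

All shared diagrams of polynomially bounded arity can be solved in PSPACE (Prop. 20 in Appendix A). The mining diagram is therefore as hard as this whole class.

**Remark 16 (the role of the hypotheses).**

- *The surface weight.* Adding $\lambda=-c$ to every weight turns the surface weight into $0$ and the threshold into $\lambda$. So for surface weight $0$, it is PSPACE-complete to decide whether $\exists$ can secure mean payoff at least a given $\lambda$. Prop. 4 is the case $\lambda=0$.
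- *Two wires.* If consecutive copies share only one wire, then $\operatorname{val}(\mathcal A^N)=N\cdot\operatorname{val}(\mathcal A)$.
- *Binary weights.* For the plain floor of $C$, the orbit of $0$ is a monotone sequence of integers. After $2\|C\|$ steps, it is stationary or stays in a half-line on which $C$ is affine (Lem. 7). Its $N$-th term can thus be computed in time polynomial in the size of $C$, in $\|C\|$ and in $\log N$.

## 5 Consequences for Compositional Solvers

Thm. 15 leaves three questions about possible improvements of CompMPG.

- **RQ1** Is there a compact semantic domain, if the time to compute its elements is not counted?
- **RQ2** How large can the meager semantics become?
- **RQ3** Does it help to use only small components with small weights?

**Summaries.** A *summary scheme* assigns a string to each pair of a plain floor $\mathcal A$ and a number $N\ge1$. The assignment need not be computable. The scheme is *efficient* if it has two properties:

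- The string has length polynomial in $|\mathcal A|+\log N$.
- A polynomial-time algorithm, given the string and integers $a,c$, decides who wins $\mathcal S_c;\mathcal A^N;\mathcal B$ for caves $\mathcal B$ of value $a$.

**Theorem 17 (small summaries).** *The following are equivalent.*

1. *PSPACE $\subseteq$ P/poly.*
2. *For every plain floor $\mathcal A$ and every $N\ge1$, some plain floor of size polynomial in $|\mathcal A|+\log N$ has transfer function $g_{\mathcal A}^N$ on $\mathbb R$.*
3. *There is an efficient summary scheme.*

*Proof.* For (2)⇒(3), use the small floor as the summary and evaluate its circuit. For (3)⇒(1), use the summary of the pair $(\mathcal A_n,N_n)$ from Prop. 14 as advice for inputs of length $n$.

For (1)⇒(2), let $C$ be the circuit of $\mathcal A$, and put $G=g_{\mathcal A}^N$ and $T=2N\|C\|+1$. By Lem. 7, applied to $N$ nested copies of $C$, the function $G$ is a staircase that is affine on each side of $[-T,T]$. The bits of $G(t)$ can be computed from $(\mathcal A,N,t)$ in polynomial space. By (1), they have Boolean circuits of polynomial size. Thm. 12 then gives a small game circuit that agrees with $G$ on $[-T,T]$.

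It remains to correct the two tails. First clip the input to $[-T,T]$. If $G$ has slope $1$ to the right of $T$, take the maximum with $G(T)+t-T$. If $G$ has slope $1$ to the left of $-T$, take the minimum with $G(-T)+t+T$. Since all slopes lie in $[0,1]$, each of these operations changes only the intended tail. ∎

Allowing cycles in the replacement floor is unlikely to help. Winning an explicit MPG is in NP, so the same advice argument would give PSPACE $\subseteq$ NP/poly.

**Meager Semantics.** We recall the definition from [15]. Order the denotations of plays so that $\star_\exists$ is least, $\star_\forall$ is greatest, and $(r,o)\le(r',o)$ when $r\ge r'$. The *outcome* of a strategy pair is the tuple of its denotations at all entrances. Outcomes are ordered pointwise.

The *front* of a strategy $\sigma$ of $\exists$ is the set of its maximal outcomes against strategies of $\forall$. One front lies below another if each of its elements lies below some element of the other. The *meager semantics* is the set of minimal fronts.

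**Theorem 18 (size of the meager semantics).** *For every $N\ge1$ there is a floor $\mathcal A$ with nine positions and weights in $\{-1,6N\}$ such that the meager semantics of $\mathcal A^N$ has exactly $2^N$ elements.*

*Proof.* For $i=1,2,3$, take positions $d_i,u_i$ of $\forall$ with weight $-1$, and a position $e_i$ of $\exists$ with weight $6N$. The edges are
$$\mathit{top}\to d_1\to d_2\to d_3\to\mathit{down},\qquad \mathit{bottom}\to u_3\to u_2\to u_1\to\mathit{up},$$
$$d_i\to e_i,\quad u_i\to e_i\quad(i=1,2,3),\qquad e_1\to u_1,\quad e_2\to u_2,\quad e_2\to d_2,\quad e_3\to d_3 .$$
Number the levels of $\mathcal A^N$ consecutively from $1$ to $3N$. There are no dead ends. Every simple cycle contains some $e_i$ and at most $6N$ positions of weight $-1$. Hence $\star_\forall$ never occurs.

A strategy $\sigma$ of $\exists$ labels level $i$ by $\uparrow$ if it moves from $e_i$ to $u_i$, and by $\downarrow$ otherwise. Each floor reads $\uparrow\uparrow\downarrow$ or $\uparrow\downarrow\downarrow$, so there are $2^N$ strategies.

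Consider an outcome in which *top* leads to *up* and *bottom* leads to *down*. The two plays are simple paths. They are disjoint, since the strategies are memoryless and the exits differ. A simple path that has turned once cannot turn again. So the two plays are
$$d_1\cdots d_i\,e_i\,u_i\cdots u_1\qquad\text{and}\qquad u_{3N}\cdots u_j\,e_j\,d_j\cdots d_{3N},$$
where $i<j$, level $i$ is labelled $\uparrow$, and level $j$ is labelled $\downarrow$. Conversely, $\forall$ can realize every such pair. Call its outcome $f_{i,j}$. The two weights are $6N-2i$ and $2j-2$.

Since $\star_\forall$ does not occur, any outcome above $f_{i,j}$ is some $f_{i',j'}$ with $i\le i'<j'\le j$. Thus no outcome lies strictly above $f_{i,i+1}$. This outcome belongs to the front of $\sigma$ exactly when levels $i,i+1$ read $\uparrow\downarrow$.

Suppose that the front of $\sigma$ lies below that of $\sigma'$. Then every occurrence of $\uparrow\downarrow$ in $\sigma$ is also one in $\sigma'$. Each floor contains exactly one occurrence, and its place determines the choice in that floor. Hence $\sigma=\sigma'$. The $2^N$ fronts are therefore distinct and pairwise incomparable. ∎

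**Fixed Components.** Thm. 15 uses one large floor with large weights. With a third wire and nested sharing, neither is needed.

**Theorem 19 (three wires).** *There are six acyclic oMPGs, each with three entrances on the left, three exits on the right and weights in $\{-1,0,1\}$, for which the following problem is PSPACE-complete. The input is a shared diagram built from them by $;$ alone. All its exits are fed back to its third entrance through a position of weight $0$. The question is whether $\exists$ wins from that position.*

The proof is in Appendix B.

**Discussion.** Our answers concern the worst case, and are consistent with the measurements on random instances in [15].

- **RQ1** No efficiently queryable domain is compact on all stacks of plain floors, unless PSPACE $\subseteq$ P/poly. By Thm. 17, this assumption cannot be weakened.
- **RQ2** For $N=2^k$, the stack in Thm. 18 consists of $k$ squarings of a floor with $O(k)$ bits. Its meager semantics has $2^{2^k}$ elements. A solver that lists this semantics needs time exponential even in the number of positions of the unfolded game.
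- **RQ3** From three wires on, the problem remains PSPACE-complete. We leave open the case of two wires with a fixed finite set of components and arbitrary sharing.

## References

1. N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.
2. D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38, 1989.
3. L. Bartholdi, M. Figelius, M. Lohrey and A. Weiß. Groups with ALOGTIME-hard word problems and PSPACE-complete compressed word problems. arXiv:1909.13781.
4. M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
5. L. Brim, J. Chaloupka, L. Doyen, R. Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods Syst. Des.* 38, 2011.
6. A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.
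7. S. Göller and M. Lohrey. Fixpoint logics over hierarchical structures. *Theory Comput. Syst.* 48, 2011.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
9. A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Comput. Complexity* 19, 2010.
10. T. Lengauer and K. W. Wagner. The correlation between the complexities of the nonhierarchical and hierarchical versions of graph problems. *J. Comput. Syst. Sci.* 44, 1992.
11. OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.
12. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
13. L. G. Valiant. Short monotone formulae for the majority function. *J. Algorithms* 5, 1984.
14. K. Watanabe. Pareto fronts for compositionally solving string diagrams of parity games. *CALCO*, 2025.
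15. K. Watanabe, C. Eberhart, K. Asada and I. Hasuo. Compositional solution of mean payoff games by string diagrams. arXiv:2307.08034, 2023.
16. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
17. Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

## A An Upper Bound for Shared Diagrams

The following argument combines the usual recursion on hierarchical graphs (cf. [7]) with the progress measures of [5].

**Proposition 20.** *A shared diagram without exits can be solved in space polynomial in its size and in the largest number of open ends of a subterm.*

*Proof.* Unfold the diagram, keeping the open ends of its subterms as positions of weight $0$. These have at most one predecessor, so no play enters a cycle consisting only of them. The winner is therefore unchanged. Let $K$ be the sum of the absolute values of all weights. It has polynomially many bits.

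Call a labelling $\pi$ of the positions by $\{0,\dots,K\}\cup\{\infty\}$ *valid* if each position $s$ with $\pi(s)<\infty$ and weight $w(s)$ satisfies
$$\pi(s)+w(s)\ge\pi(s')$$
for some successor $s'$ when $s$ belongs to $\exists$, and for all successors when it belongs to $\forall$.

Player $\exists$ wins from $s$ if and only if some valid labelling is finite at $s$. Indeed, if she follows the inequalities, she never gets stuck and every cycle is nonnegative. Conversely, fix a winning strategy. Label each position reachable under it by the largest deficit (the negated weight, omitting the last position) of a path from there that follows the strategy. Label the other positions by $\infty$. There is no reachable negative cycle, so the finite labels lie between $0$ and $K$, and the labelling is valid.

We decide recursively whether given labels on the open ends of a subterm extend to a labelling that is valid at all its entrances and positions. For an explicit oMPG, try all labellings. For a sum, treat the two parts in turn. For a composite, try all labels on the glued ends, and treat the two parts in turn. The recursion depth is at most the size of the diagram, and each level stores polynomially many bits. ∎

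## B Proof of Thm. 19

Membership follows from Prop. 20. For hardness, consider the six maps of $(x,y,z)\in\mathbb Z^3$ that change one coordinate by
$$x\mapsto x\pm1,\qquad y\mapsto y\pm1,$$
$$\mathsf{inc}\colon z\mapsto\max(z,\min(z+1,x,y)),\qquad \mathsf{dec}\colon z\mapsto\min(z,\max(z-1,x,y)).$$
As in Def. 5, each is the map from exit values to entrance values of an acyclic oMPG with weights in $\{-1,0,1\}$. A word of these maps corresponds to the composite of the games in reverse order. By Lem. 3, $\exists$ wins the closed game if and only if the word sends $(0,0,0)$ to a triple with $z\ge0$.

Take a closed quantified Boolean formula with variables $\alpha_0,\dots,\alpha_{m-1}$, each quantified once. Write it using only $\neg$, NAND and the quantifiers $\neg\forall\alpha_i$. Note that $\neg\forall\alpha_i\,\psi$ is the NAND of the two instances of $\psi$. Let $h$ be the nesting depth of NANDs and quantifiers, and put $B=4^{h+1}$.

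We use the states
$$\langle j,u\rangle:=(2Bj,\,-2Bj,\,u)\qquad(j\in\mathbb Z,\ |u|\le B).$$
The binary digits of $j$ will hold an assignment. Let $\mathsf s^d$ be a word of translations that adds $d$ to $j$. All powers below are written by repeated squaring.

*Conditional pulls.* Let $|a|\le B$. Consider the word that adds $a$ to both $x$ and $y$, applies $\mathsf{inc}^D\mathsf{dec}^D$, and subtracts $a$ again. Within this word, $\mathsf{inc}$ raises $u$ by one exactly when $u<a-2B|j|$, and $\mathsf{dec}$ lowers it by one exactly when $u>a+2B|j|$. So the word applies $P_{a,D}$ to $u$ if $j=0$, and does nothing otherwise.

If a word $w$ applies a pull exactly when $j\in J$, then $\mathsf s^{-d}w\,\mathsf s^d$ applies it exactly when $j\in J+d$. Concatenating the words for two disjoint sets gives a word for their union. With at most $m$ doublings and shifts, we obtain shared diagrams of polynomial size for $J=\{0,\dots,2^m-1\}$, and for each subset of it defined by prescribing one binary digit.

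*Formulas.* For each subformula $\psi$ lying under $k$ NANDs and quantifiers, and each sign $\varepsilon$, we define a word $w_\psi^\varepsilon$. It preserves $j$ and adds $\varepsilon\psi(j)$ to $u$ at level $k$, provided that $0\le j<2^m$ and that the digits of $j$ belonging to variables bound within $\psi$ are $0$.

- For a variable $\alpha_i$, apply $P_{\varepsilon B,4^k}$ if digit $i$ is $1$, and $P_{-\varepsilon B,4^k}$ if it is $0$.
- For $\neg\chi$, use $w_\chi^{-\varepsilon}$.
- For a NAND, use Lem. 13(2), with the middle pull applied for all $0\le j<2^m$.
- For $\neg\forall\alpha_i\,\chi$, use Lem. 13(2) in the same way, with $w_0^\varepsilon=w_\chi^\varepsilon$ and $w_1^\varepsilon=\mathsf s^{2^i}w_\chi^\varepsilon\,\mathsf s^{-2^i}$.

Correctness follows by induction, applying Lem. 13 for each fixed $j$. Each subformula contributes two named words and polynomially many auxiliary definitions, so the diagram can be built in polynomial time. The word for the whole formula, with $\varepsilon=1$, sends $\langle0,0\rangle$ to $\langle0,1\rangle$ if the formula is true, and to $\langle0,-1\rangle$ if it is false. ∎
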